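# The price of collusion in adversarially robust two-sample multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kock and Preinerstorfer (2026) control the familywise error rate in comparing the $d$ coordinates of two mean vectors, given $m>2$ moments and contamination fractions with $\sqrt{n\log d}\,\bar\eta^{1-1/m}\to0$. We determine how far this condition can be relaxed by any procedure that, on clean data, keeps the discoveries of their single-step test. We assume comparable sample sizes, equal variances across samples, known moment bounds, and $\log n\ll\log d\le n^q$ with $q<(m-2)/(5m-2)$. If the adversaries who contaminate the two samples may share what they see, the condition is necessary, even for independent coordinates. If the contaminated samples are independent, and the eigenvalues of the correlation matrices are at most a small enough known power of $d$, then $\bar\eta^{1-1/m}$ can be of order $\sqrt{\log(d)/n}$. This gains a factor $\log d$. We find the exact constant and, beyond it, the smallest possible first-order increase in the critical value.

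## 1 Introduction

Trimmed and winsorized means estimate well under heavy tails and adversarial contamination, cf. Lugosi and Mendelson (2021). They also admit Gaussian approximations in exponentially large dimension, cf. Resende (2024) and Kock and Preinerstorfer (2025). Building on Romano and Wolf (2005) and Chernozhukov, Chetverikov and Kato (2013), Kock and Preinerstorfer (2026), henceforth KP, turn such approximations into multiple testing procedures. For two samples of sizes $n_X,n_Y$, with contamination fractions at most $\bar\eta_X,\bar\eta_Y$, they control the familywise error rate (FWER) asymptotically under a growth condition on $d$ and
$$\sqrt{n_V\log d}\;\bar\eta_V^{1-1/m}\to0,\qquad V\in\{X,Y\}.\tag{1}$$
They also assume that the two *contaminated* samples are independent. This holds, for example, if each adversary sees only its own sample.

Condition (1) looks final. Resende (2024, Lemma 2.2) shows that its one-sample version is necessary for Gaussian approximation, whatever the estimator. We show that the two-sample problem behaves differently, and that the independence assumption, which KP use to combine two one-sample approximations, can be worth a factor $\log d$.

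Rejecting nothing controls the FWER, so a lower bound needs a power requirement. We call a procedure *lossless* if, on clean data, it asymptotically makes the discoveries of KP's single-step test tuned for no contamination. Consider two samples of size $N$ with equal variances, all at least one, and $m$-th absolute central moments at most $b^m$. Let $\log N\ll\log d\le N^q$ with $q<(m-2)/(5m-2)$. Theorems 2.1 and 2.2 give the following boundaries on $(b^m-1)^{1/m}\bar\eta^{1-1/m}$ for lossless FWER control.

| Adversaries | Unrestricted correlation | Correlation eigenvalues $d^{o(1)}$ |
|---|---|---|
| Colluding | $o(1/\sqrt{N\log d})$ | $o(1/\sqrt{N\log d})$ |
| Separate, as in KP | $o(1/\sqrt{N\log d})$ | $(1-1/\sqrt2)\sqrt{\log(d)/N}$ |

Thus neither weak correlation nor separation helps alone. Together they multiply the tolerable contamination fraction by a factor of order $(\log d)^{m/(m-1)}$. In this balanced design the gain persists, with a smaller constant, for eigenvalues up to $d^\gamma$ with any $\gamma<1/2$.

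The intuition is that an attack must be aimed. The largest null statistic lies within about $1/\sqrt{\log d}$ of the critical value, and an adversary who sees both samples knows which one it is. An adversary who sees one of two balanced samples faces about $\sqrt d$ candidates. Coordinatewise winsorization lets it move all of them at once. We construct an estimator that lets it move only $d^{\gamma+o(1)}$.

Besides KP and Resende (2024), the closest work we know of is Canonne et al. (2023). They separate oblivious from adaptive adversaries in one-sample Gaussian testing against Euclidean alternatives, cf. also Blanc et al. (2022). In our setting both kinds of adversary adapt fully to the sample they contaminate. Su (2026) determines the unavoidable excess over Gaussian critical values under heavy tails without contamination. Iverson et al. (2026) study how far contamination moves an estimator from its clean value in Euclidean norm.

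Our estimator uses the resilience idea of Steinhardt, Charikar and Valiant (2018). Its analysis uses Maurey's sampling argument in the form of the margin bound of Schapire et al. (1998). The lower bounds start from the familiar device of moving a rare atom. The additional step is to hide a data-dependent choice of target inside a mixture of clean distributions.

Section 2 states the boundaries, and Section 3 gives a procedure attaining them. Appendices A–C contain the proofs.

## 2 Two-sample multiple testing under separate and colluding contamination

### 2.1 Observational setting

Fix $\alpha\in(0,1)$, $m>2$ and $b>1$, and let $\Gamma\in[1,d]$. The letter $V$ stands for $X$ or $Y$.

**Assumption 2.1.** The samples $X_1,\dots,X_{n_X}$ and $Y_1,\dots,Y_{n_Y}$ are independent. Each is i.i.d. in $\mathbb R^d$, with mean $\mu^V$ and correlation matrix $\Sigma_0^V$. For all $j$ and $V$,
$$\sigma_j^2:=\operatorname{Var}X_{1j}=\operatorname{Var}Y_{1j}\ge1,\qquad \mathbb E|V_{1j}-\mu_j^V|^m\le b^m,\qquad\lambda_{\max}(\Sigma_0^V)\le\Gamma .$$

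These are KP's moment conditions, with common constants and in units in which the variance bound is one. We have added equality of variances and the eigenvalue bound, which is vacuous for $\Gamma=d$.

The statistician observes vectors $\tilde V_i$ that differ from $V_i$ for at most $\bar\eta_Vn_V$ indices. The adversaries are *separate* if $(\tilde X_i)_i$ and $(\tilde Y_i)_i$ are independent, which is KP's Assumption 3.2. They are *colluding* if this is not required. In both cases they know the distributions and may agree on a strategy beforehand.

Write $n=n_X+n_Y$ and
$$L=\log d,\quad \ell=\sqrt{2L},\quad w_V=\sqrt{n_V/n},\quad w_{XY}=\sqrt{n_Xn_Y/n},\quad\beta_V=(b^m-1)^{1/m}\bar\eta_V^{1-1/m}.$$

**Assumption 2.2.** As $n\to\infty$, the ratio $n_X/n$ has a limit in $(0,1)$, $L/\log n\to\infty$, and $L\le n^q$ for a fixed $q<(m-2)/(5m-2)$. Moreover,
$$\log(\Gamma)/L\to\gamma\in[0,1],\qquad 2\beta_V\sqrt{n_V}/\ell\to a_V\in[0,\infty).$$

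The exponent $(m-2)/(5m-2)$ is that of KP. In limiting formulas, $w_X$ and $w_Y$ denote their limits. Procedures may depend on $m,b,q,\Gamma,\bar\eta_X,\bar\eta_Y$. The abbreviation "whp" means with probability tending to one, uniformly over Assumption 2.1 and over the adversaries under consideration.

### 2.2 Valid and lossless procedures

Let $\Delta=\mu^X-\mu^Y$. We test $\mathsf H_{0,j}:\Delta_j=0$ for $j\in[d]=\{1,\dots,d\}$, and set $J=\{j:\Delta_j=0\}$. A procedure returns the set $\hat\Pi$ of retained hypotheses. It is *valid* if
$$\limsup_{n\to\infty}\ \sup\ \mathbb P(J\not\subseteq\hat\Pi)\le\alpha,$$
where the supremum is over distributions and adversaries.

Our benchmark is KP's statistic computed from the *clean* samples, with both contamination bounds set to zero:
$$S_j=w_{XY}(W_j^X-W_j^Y)/\tilde\sigma_j .$$
Here $W_j^V$ is the mean of $V_{1j},\dots,V_{n_Vj}$ after winsorization at the $r_V$-th smallest and largest values, with $r_V=\lceil\lambda_V\log(dn_V)\rceil$ and $\lambda_V>0$ fixed. The quantity $\tilde\sigma_j^2$ is KP's non-pooled variance estimator with fixed tuning constants. The first step of their Algorithm 4 rejects if $|S_j|>c_\alpha(d)$, where
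$$c_\alpha(x)=\Phi^{-1}\big([1+(1-\alpha)^{1/x}]/2\big),\qquad c_\alpha(d)\sim\ell .$$

**Definition 2.1.** A procedure *has threshold* $x_n$ if, applied to clean samples, it whp rejects every $j$ with $|S_j|>x_n$. It is *lossless* if it has threshold $c_{\alpha'}(d)$ for every $\alpha'\in(0,\alpha)$.

The form of the procedure is unrestricted. In particular, it may use all coordinates to decide on each hypothesis.

### 2.3 Sharp contamination boundaries

We first identify two situations in which (1) cannot be improved at all.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) A lossless procedure that is valid against colluding adversaries exists if and only if (1) holds. Necessity already holds for distributions with independent coordinates.*

*(ii) If $\Gamma=d$, the same equivalence holds for separate adversaries.*

Part (ii) is a testing counterpart of Resende's lemma. For the general case of separate adversaries, let $a=(a_X,a_Y)$ and $D=\{(u,v)\in[0,1]^2:u^2+v^2\le1\}$, and define
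$$\begin{aligned}
t_X&=\max\{w_Y(u+a_X)+w_Xv:\ (u,v)\in D,\ v^2\le\gamma\},\\
t_Y&=\max\{w_Yu+w_X(v+a_Y):\ (u,v)\in D,\ u^2\le\gamma\},\\
t_{XY}&=\max\{w_Y(u+a_X)+w_X(v+a_Y):\ (u,v)\in D,\ u^2\vee v^2\le\gamma\}.
\end{aligned}$$
The subscript lists the samples in which a given coordinate is attacked. Put
$$t_{\rm sep}(a)=\max(t_X,t_Y,t_{XY}),\qquad t_{\rm col}(a)=1+w_Ya_X+w_Xa_Y .$$

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold, let the adversaries be separate, and set $t=t_{\rm sep}(a)$.*

*(i) If $t<1$, there is a valid lossless procedure.*

*(ii) For every $h>1\vee t$, there is a valid procedure with threshold $h\ell$.*

*(iii) If $t>1$ and $0<h<t$, every procedure with threshold $h\ell$ has worst-case FWER tending to one. In particular, if $t>1$, this is true of every lossless procedure.*

*For colluding adversaries, (ii) and (iii) hold with $t=t_{\rm col}(a)$.*

**Remark 2.1.** The condition $t_{\rm sep}(a)<1$ is equivalent to $\gamma<w_X^2\wedge w_Y^2$ together with
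$$w_Y(a_X+\sqrt{1-\gamma})+w_X\sqrt\gamma<1,\qquad w_X(a_Y+\sqrt{1-\gamma})+w_Y\sqrt\gamma<1.\tag{2}$$
Indeed, if $\gamma\ge w_X^2\wedge w_Y^2$, the point $(w_Y,w_X)$ gives $t_X\vee t_Y\ge1$. Otherwise the left-hand sides in (2) are $t_X$ and $t_Y$, and
$$t_{XY}=t_X+t_Y-(w_X+w_Y)\sqrt{1-\gamma}\le t_X+t_Y-1.$$
For $\gamma=0$ and $n_X=n_Y$, (2) says $a_X\vee a_Y<\sqrt2-1$. This is the last entry of the table in Section 1.

**Remark 2.2.** For $\gamma=0$, the boundary for the first sample is
$$2\beta_X\sim\Big(\sqrt{1/n_X+1/n_Y}-\sqrt{1/n_X}\Big)\sqrt{2\log d}.$$
It *decreases* in $n_Y$. The sampling noise in $Y$ hides the best target from the adversary of $X$, so more data on $Y$ leaves less room for contamination of $X$ at no cost.

## 3 Attaining the boundaries

### 3.1 Reweighted means

Choose $\theta$ with
$$\frac{1+q}{2m-2}<\theta<\frac{m(1-q)}{4m-4}-q.\tag{3}$$
This is possible precisely because $q<(m-2)/(5m-2)$. Set
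$$M=n^\theta,\qquad\tau=\frac1{\sqrt{nL}\,\log n},\qquad s=\lceil n\Gamma\rceil,\qquad\beta_V^+=\Big(1+\frac1{\log n}\Big)\beta_V+\tau .$$
Then $s=d^{\gamma+o(1)}$ and $\sqrt n\,\tau=o(1/\ell)$. Let $\psi_M$ clip each coordinate to $[-M,M]$, and define
$$\|x\|_{(s)}=\max_{v\in\mathcal V}\langle v,x\rangle,\qquad\mathcal V=\{v:\|v\|_1\le1,\ \|v\|_\infty\le1/s\}.$$
We have $\|x\|_{(s)}\le\|x\|_\infty$, and fewer than $s$ coordinates of $x$ exceed $\|x\|_{(s)}$ in absolute value.

Each sample is processed on its own. Put $N=n_V$ and $k=\lfloor\bar\eta_VN\rfloor$. Let $\nu$ be the coordinatewise median of the means of $g=\lceil4k+64L\rceil$ disjoint blocks of $\lfloor N/g\rfloor$ observations $\tilde V_i$, and let $\tilde Z_i=\psi_M(\tilde V_i-\nu)$. Call $\omega\in[0,1]^N$ *regular* if, for every $R\subseteq[N]$ with $|R|\le k$,
$$\Big\|\frac1N\sum_{i\in R}\omega_i\tilde Z_i\Big\|_\infty\le\beta_V^+\qquad\text{and}\qquad\Big\|\frac1N\sum_{i\in R}\omega_i\tilde Z_i\Big\|_{(s)}\le\tau.\tag{4}$$
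The regular vectors form a compact set containing zero. Let $\hat\omega^V$ be a measurably chosen regular vector maximizing $\sum_i\omega_i$, and put
$$\hat\mu^V=\nu+\frac1N\sum_{i=1}^N\hat\omega_i^V\tilde Z_i .$$

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, the following hold whp.*

*(i) $\|\hat\mu^V-W^V\|_\infty\le3\beta_V^++2\tau$. If $\hat\omega^V=\mathbf 1$, the factor $3$ can be replaced by $2$.*

*(ii) $\|\hat\mu^V-W^V\|_{(s)}\le5\tau$.*

*(iii) If the sample is clean, then $\hat\omega^V=\mathbf 1$ and $\|\hat\mu^V-W^V\|_\infty\le2\tau$.*

### 3.2 Multiple testing procedure and theoretical guarantees

Let $\hat\sigma_j^2$ be KP's non-pooled variance estimator, now computed from the observed samples with the bounds $\bar\eta_X,\bar\eta_Y$. Set $\hat S_j=w_{XY}(\hat\mu_j^X-\hat\mu_j^Y)/\hat\sigma_j$, or zero if $\hat\sigma_j=0$.

**Algorithm 1.** The inputs are the observed samples and constants $h_0,h_1\ge0$.

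1. Set $\hat h=h_0$ if $\hat\omega^X=\mathbf 1$ and $\hat\omega^Y=\mathbf 1$. Otherwise set $\hat h=h_1$.
2. Start with $\hat\Pi=[d]$.
3. Remove from $\hat\Pi$ every $j$ with $|\hat S_j|>\max\{c_\alpha(|\hat\Pi|\vee(d/L)),\ \hat h\ell\}$.
4. Repeat Step 3 until nothing is removed, and return $\hat\Pi$.

Unlike in KP, the critical value stops decreasing once $d/L$ hypotheses remain. The floor $\hat h\ell$ is eventually inactive if $\hat h<1$.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold. Let $t$ be $t_{\rm sep}$ or $t_{\rm col}$, according to the adversaries.*

*(i) Algorithm 1 is valid if $h_0>t(a)$ and $h_1>t(3a/2)$. Under (1), it is valid against colluding adversaries for all $h_0,h_1$.*

*(ii) Algorithm 1 has threshold $h\ell$ for every $h>1\vee h_0$. It is lossless if $h_0<1$.*

**Remark 3.1.** Losslessness concerns clean data, but Proposition 3.1(ii) also gives power under attack. If $t_{\rm sep}(3a/2)<1$, we may take $h_0,h_1<1$. For every $\alpha'<\alpha$, the algorithm then whp misses fewer than $2s$ of the discoveries that the single-step benchmark at level $\alpha'$ would have made from the clean samples, cf. (C.1).

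The program defining $\hat\omega^V$ has exponentially many constraints. In a smaller range of dimensions, the relaxation used by Balakrishnan et al. (2017) for sparse mean estimation avoids this.

**Proposition 3.3.** *There is $q_0(m)>0$ such that the following holds for $q<q_0(m)$. The choice $\theta=1/m$ satisfies (3). With this choice, Proposition 3.1 and Theorem 3.2 remain true if the second constraint in (4) is replaced by*
$$\frac{\bar\eta_V}N\sum_{i=1}^N\omega_i\tilde Z_i^\top A\tilde Z_i\le\tau^2\quad\text{for all }A\succeq0\text{ with }\sum_{j,l}|A_{jl}|\le1,\ \operatorname{tr}A\le\frac1s.\tag{5}$$
*The weights then solve a semidefinite program of size polynomial in $n$ and $d$.*

## 4 Conclusion

Under Assumptions 2.1 and 2.2, KP's contamination condition is necessary for lossless testing when the adversaries collude or the correlations are unrestricted. With separate adversaries and $\gamma<w_X^2\wedge w_Y^2$, it can be relaxed by a factor $\log d$, up to the boundary (2) and no further.

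We have not settled the case $t_{\rm sep}(a)=1$ in general. Nor have we treated polynomially growing $d$, or adaptation to unknown $m$, $b$ and $\Gamma$.

## Appendix A: Auxiliary results

Assumptions 2.1 and 2.2 are in force, and $n$ is large. Constants $C$ and all $o(\cdot)$ bounds are uniform over coordinates, distributions and adversaries. When treating one sample, we drop $V$ and write
$$N=n_V,\quad\eta=\bar\eta_V,\quad\xi_i=V_i-\mu,\quad Z_i=\psi_M(\xi_i),\quad\bar\mu=\mu+\frac1N\sum_iZ_i .$$
Note that $\mathbb E|\xi_{1j}-Z_{1j}|\le b^mM^{1-m}$.

Assumption 2.2 gives $\eta\le C(L/n)^{m/(2m-2)}$. Hence each of
$$\frac{M^{1-m}}\tau,\quad\frac{M\sqrt{\eta L/n}}\tau,\quad\frac{ML}{n\tau},\quad\frac{(L/n)^{1-1/m}}\tau,\quad\frac{\eta\sqrt{\eta+L/n}}\tau\tag{A.1}$$
is bounded by a negative power of $n$. The first two claims are the two inequalities in (3). The third uses $\theta<(1-3q)/2$, which follows from (3). The last two use $q(3m-2)<m-2$ and $q(5m-2)<m+2$.

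For i.i.d. $A_i\in[0,K]$, $\epsilon\in(0,1]$ and $y>0$,
$$\mathbb P\Big(\sum_{i=1}^NA_i\ge(1+\epsilon)N\,\mathbb EA_1+Ky/\epsilon\Big)\le e^{-y}.\tag{A.2}$$
This follows from Markov's inequality and $\mathbb Ee^{\epsilon A_1/K}\le\exp(\epsilon(1+\epsilon)\mathbb EA_1/K)$.

By Mills' ratio, for fixed $y\in\mathbb R$ and uniformly in $x\in[d/L,d]$,
$$c_\alpha(x)\sim\ell,\qquad 2x\big[1-\Phi(c_\alpha(x)+y/\ell)\big]\to-e^{-y}\log(1-\alpha).\tag{A.3}$$
In particular, $\ell[c_{\alpha'}(x)-c_\alpha(x)]$ has a positive limit if $\alpha'<\alpha$.

We write $x_j\simeq y_j$ if $x_j=(1+o(1/L))(y_j+o(1/\ell))$. This is an equivalence relation. If it holds, $0\le c=O(\ell)$ and $\epsilon>0$ is fixed, then $|x_j|>c+\epsilon/\ell$ eventually implies $|y_j|>c$.

We use the following results of KP, specialized to our assumptions.

**Theorem A.1** (KP, Proposition 3.1, Lemma 3.2 and Theorem 3.4).

*(a) For arbitrary adversaries, whp*
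$$\max_j|\hat\sigma_j^2-\sigma_j^2|\le C\max_V\Big\{\bar\eta_V^{1-2/m}+\big(\log(dn_V)/n_V\big)^{(1-2/m)\wedge(1/2)}\Big\},$$
*and the same bound holds for $\tilde\sigma_j^2$.*

*(b) Let $G\sim\mathsf N(0,w_Y^2\Sigma_0^X+w_X^2\Sigma_0^Y)$. Uniformly over distributions and hyperrectangles $\mathcal R$,*
$$\mathbb P((S_j)_{j\in J}\in\mathcal R)-\mathbb P((G_j)_{j\in J}\in\mathcal R)\to0 .$$

The bound in (a) is $O((L/n)^{(m-2)/(2m-2)})=o(1/L)$. Define
$$U_j^V=\sqrt{n_V}(\bar\mu_j^V-\mu_j^V)/\sigma_j,\qquad T_j=w_YU_j^X-w_XU_j^Y+w_{XY}\Delta_j/\sigma_j .$$

**Lemma A.2.** *Whp, $\|W-\bar\mu\|_\infty\le\tau$ in both samples, and $S_j\simeq T_j$ for all $j$. For fixed $x>0$ and unit vectors $(y_1,y_2)$,*
$$\mathbb P(y_1U_j^X+y_2U_j^Y>x\ell)\le d^{-x^2+o(1)}.\tag{A.4}$$

*Proof.* Let $M_1=M\vee C_1(n/L)^{1/m}$, and recall that $r=r_V\asymp L$. For large $C_1$, the probability that at least $r$ entries of column $j$ have $|\xi_{ij}|>M_1$ is at most $(eNb^m/(rM_1^m))^r\le d^{-2}$. Thus whp all winsorization points lie within $M_1$ of the corresponding mean.

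On this event the centered winsorized entries differ from $\psi_{M_1}(\xi_{ij})$ for at most $2r$ indices, each time by at most $2M_1$. Also, $|\psi_{M_1}(\xi_{ij})-Z_{ij}|$ lies in $[0,M_1]$ and has mean at most $b^mM^{1-m}$. By (A.2) with $\epsilon=1$ and $y=2L$, and by (A.1), whp
$$\|W-\bar\mu\|_\infty\le C(M_1L/n+M^{1-m})\le\tau .$$
Theorem A.1(a) now gives $S_j\simeq T_j$.

The variable in (A.4) has mean $o(1)$ and variance at most one, since clipping does not increase variance. Its independent summands are bounded by $CM/\sqrt n=o(1/\ell)$. Bernstein's inequality yields (A.4). ∎

The next lemma says that $k$ clean observations contribute at most about $\beta$ to any coordinate, and contribute noticeably to few coordinates.

**Lemma A.3.** *Whp, for every $R\subseteq[N]$ with $|R|\le k$,*
$$\Big\|\frac1N\sum_{i\in R}Z_i\Big\|_\infty\le\beta^+-\frac\tau2,\qquad\Big\|\frac1N\sum_{i\in R}Z_i\Big\|_{(s)}\le\frac\tau2 .$$

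*Proof.* We may assume $k\ge1$.

**Step 1: the first bound.** Put $z=\frac{m-1}m((b^m-1)/\eta)^{1/m}$, which grows at least like a power of $n$. Then $\eta z=\frac{m-1}m\beta$, and
$$\frac1N\sum_{i\in R}|Z_{ij}|\le\eta z+\frac1N\sum_{i=1}^N(|Z_{ij}|-z)_+ .$$
Jensen's inequality and $\sigma_j\ge1$ give
$$\mathbb E\big[|\xi_{1j}|^m;|\xi_{1j}|\le z\big]\ge\big(\mathbb E[\xi_{1j}^2;|\xi_{1j}|\le z]\big)^{m/2}\ge1-Cz^{2-m}.$$
For $x>z$ we have $x-z\le(m-1)^{m-1}m^{-m}z^{1-m}x^m$. Therefore
$$\mathbb E(|Z_{1j}|-z)_+\le\frac{(m-1)^{m-1}}{m^m}z^{1-m}(b^m-1+Cz^{2-m})=\frac\beta m\big(1+O(z^{2-m})\big).$$
Apply (A.2) with $K=M$, $\epsilon=1/\log n$ and $y=2L$, and take a union bound over $j$. The additive error is $2ML\log(n)/N=o(\tau)$. As $z^{2-m}=o(1/\log n)$, the first bound follows.

**Step 2: counting large projections.** Fix $x\in(0,M]$. We claim that, with probability at least $1-1/n$,
$$\sup_{v\in\mathcal V}\#\{i:\langle v,Z_i\rangle>x\}\le C\Big(\frac{nM^{1-m}}x+\frac{M^2L\log n}{x^2}\Big).\tag{A.5}$$
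Every $v\in\mathcal V$ has $\|v\|_2^2\le1/s$. Hence $\operatorname{Var}\langle v,\xi_1\rangle\le b^2\Gamma/s\le b^2/n$. Also, $\mathbb E|\langle v,\xi_1-Z_1\rangle|\le b^mM^{1-m}$. If $P$ denotes the law of $Z_1$, then
$$P\{z:\langle v,z\rangle>x/2\}\le p_x:=\frac{16b^2}{nx^2}+\frac{4b^mM^{1-m}}x .$$

Let $r_x=\lceil96M^2x^{-2}\log n\rceil$. Let $\mathcal N_x$ consist of those averages $\bar v$ of $r_x$ vectors from $\{0,\pm e_1,\dots,\pm e_d\}$ that satisfy $P\{z:\langle\bar v,z\rangle>3x/4\}\le p_x+1/n$. This set is deterministic and has at most $(2d+1)^{r_x}$ elements. By (A.2), with probability at least $1-1/n$, all $\bar v\in\mathcal N_x$ satisfy
$$\#\{i:\langle\bar v,Z_i\rangle>3x/4\}\le2np_x+2+r_x\log(2d+1)+\log n.$$
This is at most the right-hand side of (A.5).

Now fix the sample and $v\in\mathcal V$. Draw $r_x$ independent vectors from $\{0,\pm e_1,\dots,\pm e_d\}$ with mean $v$, and let $\bar v$ be their average. For each $z\in[-M,M]^d$, Hoeffding's inequality bounds the probability of $|\langle\bar v-v,z\rangle|>x/4$ by $2\exp(-r_xx^2/(32M^2))\le2n^{-3}$. A union bound and Markov's inequality show that, with probability at least $1-4n^{-2}>0$,
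$$\max_i|\langle\bar v-v,Z_i\rangle|\le x/4\qquad\text{and}\qquad P\{z:|\langle\bar v-v,z\rangle|>x/4\}\le1/n .$$
Such a $\bar v$ belongs to $\mathcal N_x$, and $\langle v,Z_i\rangle>x$ implies $\langle\bar v,Z_i\rangle>3x/4$. This proves (A.5).

**Step 3: summing over levels.** Put $x_l=2^lM\sqrt{L\log(n)/k}$ for $l\ge0$. At most $C\log n$ of these levels are at most $M$, so whp (A.5) holds at all of them. Every $y\le M$ satisfies $y\le x_0+\sum_{l:x_l\le M}x_l\mathbf 1\{y>x_l\}$. Consequently, for $v\in\mathcal V$ and $|R|\le k$,
$$\sum_{i\in R}\langle v,Z_i\rangle\le kx_0+CnM^{1-m}\log n+\frac{CM^2L\log n}{x_0}\le C\big(M\sqrt{kL\log n}+nM^{1-m}\log n\big).$$
By (A.1), this is $o(n\tau)$. ∎

## Appendix B: Proofs for results in Section 2

All existence statements follow from Theorem 3.2, which is proved independently in Appendix C. For Theorem 2.1, take $h_0=h_1=0$. For Theorem 2.2, take $h_1>t(3a/2)$, with $h_0\in(t,1)$ in part (i) and $h_0\in(t,h)$ in part (ii). It remains to prove the lower bounds.

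### B.1 Switching a column

Fix $\epsilon\in(0,1)$ and a sample $V$. Let $\eta\le\bar\eta_V$ satisfy $\liminf\sqrt{nL}\,\eta^{1-1/m}>0$, and put
$$p=(1-\epsilon)\eta,\qquad H=((b^m-1)/\eta)^{1/m},\qquad\delta_V=2pH\sqrt{n_V}.$$
Then
$$H\le C(nL)^{1/(2m-2)}=o(M),\qquad np/L\ge C^{-1}(n^{m-2}/L^{3m-2})^{1/(2m-2)}\to\infty.$$

Let $\zeta$ equal $-H$ with probability $p$, and be a Rademacher variable otherwise. Obtain $\zeta^+$ from $\zeta$ by replacing the value $-H$ by $H$. With $\varsigma^2=\operatorname{Var}\zeta\to1$, define
$$\text{type 0: }(\zeta+pH)/\varsigma,\qquad\text{type 1: }(\zeta^++pH)/\varsigma .$$
The means are $0$ and $2pH/\varsigma>0$. Since $\zeta^+$ has the law of $-\zeta$, both types have variance one. Their $m$-th absolute central moments tend to $1+(1-\epsilon)(b^m-1)<b^m$.

A *column* consists of $n_V$ independent copies of $\zeta$, all displayed in one type. Switching it from type 0 to type 1 changes a $\mathrm{Bin}(n_V,p)$ number of entries. Since $np/L\to\infty$, whp this number is $(1+o(1))n_Vp\le\bar\eta_Vn_V$ simultaneously for up to $d$ columns. On that event every switch is within budget, and raises the column sum divided by $\sqrt{n_V}$ by $(1+o(1))\delta_V$. Our adversaries do nothing if the switch would exceed the budget.

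All clean laws below have unit variances and centered entries bounded by $M$. Under them, $T_j$ equals $w_{XY}$ times the difference of the ordinary sample means. Let $\tilde T_j$ be this function of the observed data, and let $T_j^0$ be its value when all columns are displayed in type 0.

**Lemma B.1.** *Suppose that the law $Q$ of the observed data satisfies $Q(E)\le C\bar P(E)+o(1)$ uniformly over events $E$. Here $\bar P$ is a mixture of clean laws as above that satisfy Assumption 2.1. Then, for each fixed $y>0$, a procedure with threshold $x_n=O(\ell)$ rejects all $j$ with $|\tilde T_j|>x_n+y/\ell$, with $Q$-probability tending to one.*

*Proof.* By Lemma A.2 and Definition 2.1, the failure probability tends to zero uniformly over the clean laws. It therefore tends to zero under $\bar P$, and hence under $Q$. Independent randomization by the procedure can be included in the data. ∎

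By (A.3), a lossless procedure then rejects all $j$ with $|\tilde T_j|>c_{\alpha'}(d)$, with $Q$-probability tending to one, for every $\alpha'<\alpha$.

We verify the hypothesis of the lemma as follows. Fix $\pi\in(0,1)$. Give the columns independent $\mathrm{Bernoulli}(\pi)$ types, independently of all the $\zeta$'s, and let $\bar P$ be the resulting mixture. Knowing the distributions, an adversary can recover the $\zeta$'s from any sample it sees. It selects one column as a function of these $\zeta$'s and sets its type to 1.

Given the $\zeta$'s, this has the same effect as conditioning on the selected column having type 1, an event of probability $\pi$. If one column is selected in each of at most two samples, it follows that
$$Q(E)\le\pi^{-2}\bar P(E)+o(1),\tag{B.1}$$
where the $o(1)$ accounts for the budget. Any lower bound on the FWER averaged over types is a lower bound on the worst-case FWER.

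### B.2 Necessity in Theorem 2.1

Suppose that (1) fails, say for $X$. Take $\epsilon=1/2$. Along a subsequence, choose $\eta\le\bar\eta_X$ such that $w_Y\delta_X\ell\to\kappa\in(0,\infty)$. Let $Y$ have independent Rademacher entries. Fix a lossless procedure and $\alpha'<\alpha$, and put $c=c_{\alpha'}(d)$.

**Part (i).** Let $X$ consist of $d$ independent columns with random types. Apply Lemma A.2, Theorem A.1(b) and (A.3) to the law in which all types are 0. For fixed $y_1,y_2$, this gives
$$\mathbb P\big(-c-y_1/\ell\le T_j^0\le c+y_2/\ell\ \text{ for all }j\big)\to(1-\alpha')^{(e^{-y_1}+e^{-y_2})/2}.\tag{B.2}$$
The limit is continuous, so perturbations of size $o(1/\ell)$ do not affect it.

Let $j^+$ maximize and $j^-$ minimize $T_j^0$, with ties broken so that $j^+\ne j^-$. The adversary of $X$, who sees both samples, switches column $j^+$. With probability at least $1-2\pi$, both columns originally had type 0, so that both hypotheses are true. In that case, up to an event of vanishing probability,
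$$\tilde T_{j^+}=T_{j^+}^0+(\kappa+o(1))/\ell,\qquad\tilde T_{j^-}=T_{j^-}^0 .$$
By (B.1), Lemma B.1 and (B.2), the worst-case FWER is at least
$$1-(1-\alpha')^{(1+e^\kappa)/2}-2\pi-o(1).$$
The limit exceeds $\alpha$ when $\alpha'$ is close to $\alpha$ and $\pi$ is small.

**Part (ii).** Let all columns of $X$ have type 0, but let them share their rare rows. That is, with probability $p$ all $d$ variables $\zeta$ in a row equal $-H$, and otherwise they are independent Rademacher variables. All hypotheses are true.

The vector $G$ in Theorem A.1(b) is now equicorrelated, with correlation $0\le\varrho\le CpH^2=o(1/L)$. Write $G_j=\sqrt\varrho\,G_0'+\sqrt{1-\varrho}\,G_j'$ with independent standard normal variables. Then $\max_j|G_j-G_j'|=o_{\mathbb P}(1/\ell)$, so (B.2) still holds.

The adversary of $X$ switches all columns. This changes only the rare rows and needs no knowledge of $Y$. The observed law is within $o(1)$ in total variation of the clean law with all types 1, so Lemma B.1 applies. Every statistic rises by $(\kappa+o(1))/\ell$. The FWER is therefore at least $1-(1-\alpha')^{\cosh\kappa}-o(1)$, and this limit exceeds $\alpha$ for $\alpha'$ close to $\alpha$. ∎

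### B.3 Proof of Theorem 2.2(iii)

Choose $\epsilon$ with $(1-\epsilon)t>h$. In each attacked sample take $\eta=\bar\eta_V$, so that $\delta_V/\ell\to(1-\epsilon)a_V$.

We use Kolmogorov's converse exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1). It implies the following. If $U$ is a sum of independent centered variables bounded by $o(1/\ell)$, and $\operatorname{Var}U=1$, then $\mathbb P(U>x\ell)\ge d^{-x^2-o(1)}$ for each fixed $x>0$. Hence
$$\text{the maximum of }d^{u^2+o(1)}\text{ independent copies of }U\text{ is at least }(u-o_{\mathbb P}(1))\ell.\tag{B.3}$$
For $u=0$, (B.3) follows from Chebyshev's inequality. The boundedness condition holds for our normalized sums because $H\le M=o(\sqrt n/\ell)$.

**Separate adversaries.** Let $\mathcal S\subseteq\{X,Y\}$ be the subscript of one of $t_X,t_Y,t_{XY}$ that equals $t$, and let $(u,v)$ be the corresponding maximizer. If $a_X=0$, then $t_X\le1<t$ and $t_{XY}\le t_Y$, and symmetrically for $a_Y=0$. We may thus assume $a_V>0$ for $V\in\mathcal S$. By symmetry, assume $X\in\mathcal S$.

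The constraints on $(u,v)$ allow us to choose positive integers $d_1=d^{u^2+o(1)}$ and $d_2=d^{v^2+o(1)}$ such that
$$d_1d_2\le d,\qquad d_2\le\Gamma,\qquad d_1\le\Gamma\ \text{ if }Y\in\mathcal S.$$
Label $d_1d_2$ of the coordinates by pairs $(j_1,j_2)\in[d_1]\times[d_2]$, and define the data as follows.

- For $X$, take $d_1$ independent columns with random types. Coordinate $(j_1,j_2)$ is a copy of column $j_1$.
- If $Y\in\mathcal S$, take $d_2$ further independent columns with random types. Coordinate $(j_1,j_2)$ of $Y$ is the negative of column $j_2$.
- All entries not yet specified are independent Rademacher variables.

The correlation matrices are block diagonal with blocks of size at most $\Gamma$, so Assumption 2.1 holds.

Each adversary in $\mathcal S$ switches all copies of the column of its own sample that has the largest type-0 sum. The copies change in the same rows, so the budget is respected. For fixed types, the contaminated samples are independent, and (B.1) holds.

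Let $j_1^*$ be the column selected in $X$. If $Y\in\mathcal S$, let $j_2^*$ be the column selected in $Y$. Otherwise let $j_2^*$ minimize the sample mean of $Y$ over the $d_2$ coordinates $(j_1^*,\cdot)$, which are i.i.d. given $X$. In both cases, (B.3) shows that
$$\tilde T_{(j_1^*,j_2^*)}/\ell\ge w_Y\big(u+(1-\epsilon)a_X\big)+w_X\big(v+(1-\epsilon)a_Y\mathbf 1\{Y\in\mathcal S\}\big)-o_{\mathbb P}(1)\ge(1-\epsilon)t-o_{\mathbb P}(1).$$
By Lemma B.1, this hypothesis is rejected with probability tending to one. It is true whenever the selected columns originally had type 0, which has probability at least $1-2\pi$. Since $\pi$ is arbitrary, the worst-case FWER tends to one. A lossless procedure is covered because it has threshold $h\ell$ for every $h>1$.

**Colluding adversaries.** In each sample with $a_V>0$, use $d$ independent columns with random types, negated for $Y$. Use independent Rademacher entries otherwise. In each such sample, switch the column $j^*$ that maximizes $T_j^0$. By (B.3),
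$$\tilde T_{j^*}/\ell\ge1+(1-\epsilon)(w_Ya_X+w_Xa_Y)-o_{\mathbb P}(1)\ge(1-\epsilon)t_{\rm col}(a)-o_{\mathbb P}(1),$$
and we conclude in the same way. ∎

## Appendix C: Proofs for results in Section 3

**Proof of Proposition 3.1.** We first control $\nu$. A clean block mean is more than $b\sqrt{8/\lfloor N/g\rfloor}$ from $\mu_j$ with probability at most $1/8$. By Hoeffding's inequality, this happens in at least $g/4$ blocks with probability at most $e^{-g/32}\le d^{-2}$. At most $k\le g/4$ blocks are contaminated. Hence whp
$$\|\nu-\mu\|_\infty\le C\sqrt{\eta+L/n}=o(1).$$

Put $Z_i^\nu=\psi_M(V_i-\nu)$ and $\mu^\nu=\nu+N^{-1}\sum_iZ_i^\nu$. The numbers $\nu_j+Z_{ij}^\nu$ and $\mu_j+Z_{ij}$ coincide if $|\xi_{ij}|\le M/2$, and always differ by at most $|\nu_j-\mu_j|$. By (A.2), whp each coordinate has at most $C(nM^{-m}+L)$ entries with $|\xi_{ij}|>M/2$. Thus $\|\mu^\nu-\bar\mu\|_\infty\le\tau$ by (A.1), and Lemma A.2 gives
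$$\|\mu^\nu-W\|_\infty\le2\tau .$$

Call a vector *small* if its norms $\|\cdot\|_\infty$ and $\|\cdot\|_{(s)}$ are at most $\beta^+$ and $\tau$, respectively. We have $\|Z_i^\nu-Z_i\|_\infty\le\|\nu-\mu\|_\infty$, and $\eta\|\nu-\mu\|_\infty=o(\tau)$ by (A.1). Lemma A.3 therefore shows that whp $N^{-1}\sum_{i\in R}Z_i^\nu$ is small for all $|R|\le k$.

Let $O$ be the set of contaminated indices. Outside $O$ we have $\tilde Z_i=Z_i^\nu$, so the indicator of $[N]\setminus O$ is regular. Maximality yields $\sum_i(1-\hat\omega_i)\le|O|\le k$. If $O=\emptyset$, then $\hat\omega=\mathbf 1$ and $\hat\mu=\mu^\nu$, which proves (iii). In general,
$$\hat\mu-\mu^\nu=\frac1N\sum_{i\in O}\hat\omega_i\tilde Z_i-\frac1N\sum_{i\in O}Z_i^\nu-\frac1N\sum_{i\notin O}(1-\hat\omega_i)Z_i^\nu .$$
The first term is small by (4), and the second by the preceding paragraph. The coefficients in the third lie in $[0,1]$ and sum to at most the integer $k$. They are therefore a convex combination of indicators of sets of size at most $k$, so the third term is small too. It vanishes if $\hat\omega=\mathbf 1$. The triangle inequality gives (i) and (ii). ∎

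**Proof of Theorem 3.2.** Let $B^V=\{j:|\hat\mu_j^V-W_j^V|>5\tau\}$. This set depends only on the clean and contaminated versions of sample $V$. By Proposition 3.1 and Theorem A.1(a), whp
$$|B^X|\vee|B^Y|<s,\qquad\hat S_j\simeq S_j\quad\text{for all }j\notin B^X\cup B^Y.\tag{C.1}$$

On clean data, whp both sets are empty and $\hat h=h_0$. The first critical value is then $\max\{c_\alpha(d),h_0\ell\}$, and (ii) follows from (A.3).

We turn to (i). At the first step at which a true hypothesis is removed, the current set contains $J$. By monotonicity of the critical values, as in Romano and Wolf (2005), some $j\in J$ then satisfies
$$|\hat S_j|>\max\{c_\alpha(x),\hat h\ell\},\qquad x=|J|\vee(d/L).\tag{C.2}$$

**Case 1: $j\notin B^X\cup B^Y$.** Fix $\alpha'\in(\alpha,1)$. By (C.1) and (A.3), (C.2) implies $|S_j|>c_{\alpha'}(x)$. Šidák's (1967) inequality states that $\mathbb P(\max_{j\in J}|G_j|\le c)\ge(2\Phi(c)-1)^{|J|}$. Together with Theorem A.1(b), it bounds the probability of this case by $\alpha'+o(1)$, and $\alpha'>\alpha$ is arbitrary.

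Under (1), $\sqrt n\,\beta_V^+=o(1/\ell)$. Proposition 3.1(i) then gives $\hat S_j\simeq S_j$ for *all* $j$. So this argument alone proves the last claim in (i).

**Case 2: $j\in B^X\cup B^Y$.** We show that this case has vanishing probability. Put $f=1$ if both weight vectors equal $\mathbf 1$, and $f=3/2$ otherwise. By Proposition 3.1(i), Lemma A.2 and $\sigma_j\ge1$, whp all $j\in J$ satisfy
$$\frac{|\hat S_j|}\ell\le(1+o(1))\Big[w_Y\Big(\frac{|U_j^X|}\ell+fa_X\mathbf 1_{B^X}(j)\Big)+w_X\Big(\frac{|U_j^Y|}\ell+fa_Y\mathbf 1_{B^Y}(j)\Big)\Big]+o(1).\tag{C.3}$$

Fix $\epsilon>0$, and put $u_j=(|U_j^X|/\ell-\epsilon)_+$ and $v_j=(|U_j^Y|/\ell-\epsilon)_+$. Apply (A.4) to a sufficiently fine finite net of the unit circle, and take a union bound. Whp, $\|(U_j^X,U_j^Y)\|_2\le(1+\epsilon)\ell$ for all $j$, and hence $(u_j,v_j)\in D$. For colluding adversaries, (C.3) is therefore at most $t_{\rm col}(fa)+2\epsilon+o(1)$.

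For separate adversaries, the law of $(\tilde X,\tilde Y)$ is a product. It is unchanged, and so is the FWER, if we replace the joint law of the pairs $(X,\tilde X)$ and $(Y,\tilde Y)$ by the product of their laws. We may thus assume from the outset that the two pairs are independent. Then $B^X$ is independent of $U^Y$. Conditioning on $B^X$ and using (A.4),
$$\mathbb P\Big(|B^X|<s,\ \max_{j\in B^X}|U_j^Y|>(\sqrt\gamma+\epsilon)\ell\Big)\le2s\,d^{-(\sqrt\gamma+\epsilon)^2+o(1)}\to0,$$
because $s=d^{\gamma+o(1)}$. So whp $v_j^2\le\gamma$ on $B^X$ and, symmetrically, $u_j^2\le\gamma$ on $B^Y$.

On $B^X\setminus B^Y$, $B^Y\setminus B^X$ and $B^X\cap B^Y$, the point $(u_j,v_j)$ is therefore feasible for $t_X$, $t_Y$ and $t_{XY}$, respectively. Hence (C.3) is at most $t_{\rm sep}(fa)+2\epsilon+o(1)$ on $B^X\cup B^Y$.

For either kind of adversary, $\hat h>t(fa)$ by assumption. Taking $\epsilon$ small rules out (C.2) in Case 2 whp. ∎

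**Proof of Proposition 3.3.** For $m>2$ we have $1/(2m-2)<1/m<m/(4m-4)$. So $\theta=1/m$ satisfies (3) for small $q$.

For $v\in\mathcal V$, the matrix $vv^\top$ is admissible in (5). By the Cauchy–Schwarz inequality, (5) thus implies the second constraint in (4). The preceding proofs apply unchanged once we show that whp the indicator of $[N]\setminus O$ satisfies (5).

Let $\Sigma$ be the covariance matrix of the sample, and put $\chi=(1-2/m)\wedge(1/2)$. Hölder's inequality gives $|\mathbb EZ_{1j}Z_{1l}-\Sigma_{jl}|\le2b^mM^{2-m}$. The product $Z_{1j}Z_{1l}$ is bounded by $M^2$ and has variance at most $CM^{(4-m)_+}$. Since $M=n^{1/m}$, Bernstein's inequality yields whp
$$\max_{j,l}\Big|\frac1N\sum_iZ_{ij}Z_{il}-\Sigma_{jl}\Big|\le CLn^{-\chi}.$$
Every admissible $A$ satisfies $\operatorname{tr}(A\Sigma)\le b^2\Gamma/s\le b^2/n$ and $z^\top Az\le\|z\|_\infty^2$ for all $z$. It follows that
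$$\frac1N\sum_i(Z_i^\nu)^\top AZ_i^\nu\le\frac2N\sum_iZ_i^\top AZ_i+2\|\nu-\mu\|_\infty^2\le CLn^{-\chi}.$$
After multiplication by $\eta/\tau^2$, this is at most $CL^3\log^2(n)\,n^{1-\chi-m/(2m-2)}$. For $m>2$ we have $\chi+m/(2m-2)>1$, so the bound tends to zero for small $q$.

Finally, the first constraint in (4) bounds $2d$ sums of the $k$ largest positive parts of $N$ linear functions of $\omega$. Each has a linear programming representation of size $O(N)$. Constraint (5) bounds the value of a strictly feasible semidefinite program whose objective is linear in $\omega$. Replacing that program by its dual gives a semidefinite representation of polynomial size. ∎
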